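\documentclass[letterpaper,10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\Sk}{\mathcal S_\kappa}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\eps}{\varepsilon}

\title{Approximate Extendability of Local Atoms without Value Exactness\\ in Randomly Perturbed Sparse Moment Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent criteria for extending the atoms of a single clique block to global minimizers assume that the whole sparse moment relaxation is value exact. We show that approximate extendability holds without this assumption after an arbitrarily small random perturbation of the objective. We consider problems with bounded local data, a junction tree of bounded degree, and a uniform exact penalty for disagreement between neighboring cliques. Trajectory optimization with incrementally stabilizable dynamics is an example. For every perturbation size $\sigma$ and accuracy $\eps$, one relaxation order suffices for any number of cliques: with probability at least $1-\eps$, every optimal moment solution has mean-square distance at most $\eps$ from the minimizer of the perturbed problem on all but an $\eps$-fraction of the cliques. On chains this order is polynomial in $1/(\sigma\eps)$, provided that the perturbation has polynomially large degree. For chains we also give a convex test, of size independent of the horizon, that bounds the distance from one clique of a feasible point to all global minimizers. After perturbation, it certifies most cliques of every near-optimal point. Examples show that the results cover problems that are inexact at every order, and that the perturbation, the bound on the tree degree, and the exact penalty are each needed.
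\end{abstract}

\section{Introduction}
\label{sec:intro}

Sparse moment relaxations \citep{waki,lasserre} replace a polynomial optimization problem (POP) by a semidefinite program with one group of small blocks per variable clique. At a fixed order, their size is linear in the number of cliques, which makes long-horizon trajectory optimization accessible \citep{strom}. Exactness is a demanding requirement at that scale, because one difficult time step can destroy it. What a user needs to know is whether the other blocks still describe the global minimizer.

\paragraph{Problem statement.}
Consider
\begin{equation}
F^\star=\min_{x\in K}F(x),\qquad F(x)=\sum_{\ell=1}^pF_\ell(x_{\Delta_\ell}),\qquad K=\{x:x_{\Delta_\ell}\in K_\ell\ \text{for all }\ell\}\neq\varnothing,
\label{eq:pop}
\end{equation}
with small cliques $\Delta_\ell$, polynomials $F_\ell$, and compact basic semialgebraic sets $K_\ell$. The relaxation of order $\kappa$ optimizes over linear functionals $L_y$ and has value $\rho_\kappa\le F^\star$. It is \emph{value exact} if equality holds. An assignment to one clique is \emph{globally extendable} if it is the restriction of a global minimizer. We compare a clique block with a point $\hat x$ through
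\begin{equation}
e_\ell(y;\hat x)=L_y\bigl(|x_{\Delta_\ell}-\hat x_{\Delta_\ell}|^2\bigr).
\label{eq:error}
\end{equation}
If the block has atoms $a_i$ with weights $\lambda_i$, this equals $\sum_i\lambda_i|a_i-\hat x_{\Delta_\ell}|^2$. For a minimizer $x^\star$, a small value of $e_\ell(y;x^\star)$ therefore says that every atom of appreciable weight is nearly extendable.

\paragraph{Extraction methods.}
The criteria of \citet{lasserre}, \citet{nie} and \citet{fantuzzi} impose flatness on all cliques. \citet{sun} examines a single clique. He proves that a simplicially regular block of maximum rank has an extendable atom, and that a boundary of rank one over the optimal face makes all atoms of a locally feasible representation extendable. Both results assume value exactness, and his examples show that an arbitrarily small gap can make a rank-one block completely wrong. Nevertheless, his experiments obtain good trajectories from local atoms at horizons where one-shot extraction fails.

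Asymptotic convergence does not settle the matter. For a fixed problem with a unique minimizer, the first moments converge as $\kappa\to\infty$ \citep{lasserre}. At a fixed order, however, the gap can grow linearly in $p$ and exceed the cost difference between the minimizer and distant competitors.

\begin{quote}\itshape
At a relaxation order that does not grow with the number of cliques, do the local atoms of a typical problem still locate its global minimizer?
\end{quote}

\paragraph{Contributions.}
We answer this question positively for problems with bounded local data and a junction tree of bounded degree (Assumption~\ref{as:data}) that admit a uniform exact penalty (Assumption~\ref{as:penalty}). ``Typical'' means that each clique objective receives an independent random perturbation of size $\sigma$ and degree $D\ge1$. The unperturbed objective is arbitrary within the class, and $x^\star$ denotes the minimizer of the perturbed problem.
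\begin{enumerate}[label=(\Roman*),leftmargin=*]
\item \textbf{Extendability at an order independent of the problem size.} For all $\sigma,\eps>0$ there is an order, independent of $p$, at which the average of $e_\ell(y;x^\star)$ over the cliques is at most $\eps$ in expectation, uniformly over all optimal $y$ (Theorem~\ref{thm:main}). We assume neither exactness nor any rank condition. The bound is stable under inexact solution of the relaxation.
\item \textbf{Polynomial order on chains.} If the junction tree is a path, then $\kappa=D=\operatorname{poly}(1/(\sigma\eps))$ suffices. The key step is that a nonconvex constrained chain forgets its boundary values to accuracy $\zeta$ within $\sigma^{-2}\operatorname{poly}(1/\zeta)$ cliques, once $D\ge\operatorname{poly}(1/\zeta)$ (Lemma~\ref{lem:poly}). For fixed $D$, our bound on the order is exponential on paths. On general trees it is doubly exponential.
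\item \textbf{A clique-by-clique certificate.} On chains, a convex program on a bounded window bounds the distance from a given feasible point to every global minimizer on one clique. Its validity requires the exact penalty but no perturbation. After perturbation, it succeeds on most cliques of every near-optimal point (Theorem~\ref{thm:test}). If the constraints do not couple consecutive states, the guarantee in (I) holds for each individual clique (Corollary~\ref{cor:each}).
\end{enumerate}

\paragraph{Paper organization.}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:motivation} gives a problem in the class that is inexact at every order. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:examples} examines its hypotheses. Section~\ref{sec:test} develops the certificate. Appendix~\ref{app:related} discusses earlier work and the sources of the techniques.

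\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm of a point, $|\alpha|$ for the degree of a multi-index, and $\|q\|$ for the maximum of $|q|$ on the cube $[-1,1]^S$ of its variables. The polynomial $T_\alpha(x)=\prod_iT_{\alpha_i}(x_i)$ is a product of Chebyshev polynomials, and $U_k$ is the Chebyshev polynomial of the second kind. Expectation over the perturbation is $\E$, and $t_+=\max\{t,0\}$. The positive constants $c,C$ may change from line to line. They depend only on the fixed data of \S\ref{sec:model}, and never on $p$, $\kappa$, $D$, $\sigma$ or the accuracy.

\section{Moment relaxations and random perturbations}
\label{sec:prelim}

\subsection{Sparse moment relaxations}

Each $K_\ell$ is described by inequalities $g\ge0$ and equalities $h=0$ assigned to $\Delta_\ell$. A moment sequence $y$ defines a linear functional $L_y$ on $\sum_\ell\R[x_{\Delta_\ell}]_{2\kappa}$. It belongs to the feasible set $\Sk$ if $L_y(1)=1$ and, for every $\ell$ and $q\in\R[x_{\Delta_\ell}]$,
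\[
L_y(q^2)\ge0,\qquad L_y(gq^2)\ge0,\qquad L_y(hq)=0,
\]
whenever $g,h$ are assigned to $\Delta_\ell$ and the argument has degree at most $2\kappa$. The value of the relaxation is $\rho_\kappa=\min_{y\in\Sk}L_y(F)$.

A \emph{junction tree} is a tree $\T$ on $\{1,\dots,p\}$ in which the cliques containing any given variable form a subtree. One exists exactly when the running intersection property holds. We call the problem a \emph{chain} if $\T$ is a path. For an edge $\ell r$, put $S_{\ell r}=\Delta_\ell\cap\Delta_r$.

\subsection{The problem class}
\label{sec:model}

\begin{assumption}[Bounded local data]
\label{as:data}
The cliques satisfy $2\le|\Delta_\ell|\le w$ and have a junction tree $\T$ of maximum degree at most $b$. The unperturbed objectives satisfy $\deg f_\ell\le d$ and $\|f_\ell\|\le C_0$. Up to renaming variables, the list of constraints assigned to each clique belongs to a fixed finite catalogue and includes $1-|x_{\Delta_\ell}|^2\ge0$.
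\end{assumption}

Fix an even $C^1$ probability density $\varrho$ on $\R$, supported in $[-1,1]$, with $\int_{\varrho>0}(\varrho')^2/\varrho<\infty$. One choice is $\cos^2(\pi t/2)$ on $[-1,1]$. For $\sigma\in(0,1]$ and an integer $D\ge1$, let
\begin{equation}
F_\ell=f_\ell+\sigma\sum_{1\le|\alpha|\le D}|\alpha|^{-w-3}\,\xi_{\ell\alpha}\,T_\alpha(x_{\Delta_\ell}),
\label{eq:noise}
\end{equation}
where the $\xi_{\ell\alpha}$ are independent with density $\varrho$. For $D=1$, only the linear coefficients change. There are $O(j^{w-1})$ indices of degree $j$, so the Chebyshev coefficients of $F_\ell$ satisfy
\begin{equation}
\sum_\alpha(1+|\alpha|^2)\,|\widehat F_{\ell\alpha}|\le C.
\label{eq:coeff}
\end{equation}
Since $|\nabla T_\alpha|\le|\alpha|^2$ on the cube, $F_\ell$ is $C$-Lipschitz there. Likewise, $F_\ell-f_\ell$ has norm and Lipschitz constant at most $C\sigma$ for every $D$. We always take $\kappa$ at least as large as $d$, $D$ and the degrees of the constraints.

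A \emph{configuration} is a tuple $z\in\prod_\ell K_\ell$, whose entries need not agree on the overlaps. Given $\Gamma\ge1$ and $\theta\in(0,1]$, define
\begin{equation}
\psi_S(a,a')=\Gamma|a_S-a'_S|^\theta,\qquad H(z)=\sum_\ell F_\ell(z_\ell)+\sum_{\ell r\in\T}\psi_{S_{\ell r}}(z_\ell,z_r).
\label{eq:H}
\end{equation}
Each $\psi_S$ satisfies the triangle inequality and is at most $B=\Gamma(2\sqrt w)^\theta$ on the cube. We identify $x\in K$ with the configuration $(x_{\Delta_\ell})_\ell$, so that $H(x)=F(x)$.

\begin{assumption}[Exact penalty]
\label{as:penalty}
For fixed $\Gamma$ and $\theta$, we have $\min_zH(z)=F^\star$ almost surely.
\end{assumption}

The following conditions imply this assumption and involve only the constraints.

\begin{proposition}[Repair implies an exact penalty]
\label{prop:repair}
Let \eqref{eq:coeff} hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Suppose that for every configuration $z$ there is $x\in K$ with
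\[
\sum_\ell|x_{\Delta_\ell}-z_\ell|\le\Gamma_1\sum_{\ell r\in\T}|(z_\ell)_{S_{\ell r}}-(z_r)_{S_{\ell r}}|^\theta .
\]
Then $F(x)\le H(z)$ for a constant $\Gamma$ independent of $p$, and Assumption~\ref{as:penalty} holds.
\item Consider a trajectory problem with cliques $\{s_{k-1},u_{k-1},s_k\}$, states in $\Omega$, one set of admissible steps, and possibly an initial condition. Suppose it is \emph{incrementally stabilizable} in the following sense. There are $\lambda<1$ and a metric on $\Omega$ with $|s-s'|\le\operatorname{dist}(s,s')\le\Gamma_0|s-s'|^\theta$ such that, for every admissible step $(s,u,s_+)$ and every $s'\in\Omega$, some admissible step $(s',u',s'_+)$ satisfies
\[
\operatorname{dist}(s_+,s'_+)\le\lambda\operatorname{dist}(s,s'),\qquad|u-u'|\le\Gamma_0\operatorname{dist}(s,s').
\]
Then (a) applies with $\Gamma_1$ independent of the horizon.
\end{enumerate}
\end{proposition}

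\begin{proof}
For (a), take $\Gamma$ at least $\Gamma_1$ times the Lipschitz bound of the $F_\ell$. For (b), keep $z_1$, and successively replace each later step by one that starts at the state actually reached. Let $r_k$ be the distance in the metric from that state to the starting state of $z_k$. Then $r_1=0$ and $r_{k+1}\le\lambda r_k+\Gamma_0m_k^\theta$, where $m_k$ is the mismatch between $z_k$ and $z_{k+1}$. The $k$th step moves by at most $(2+\Gamma_0)r_k$. Summing over $k$ proves the claim.
\end{proof}

Part (b) includes contractive dynamics that leave $\Omega$ invariant, with $u'=u$. It also includes chains whose states are coupled only through the objective, with $\lambda=0$.

\subsection{From pseudo-moments to configurations}

\begin{lemma}[Chebyshev bounds]
\label{lem:cheb}
Let $y\in\Sk$. Then $L_y(T_\alpha^2)\le1$ whenever $\alpha$ is supported on a clique and $|\alpha|\le\kappa$. If $\hat x\in K$ and $F'_\ell$ is obtained from $F_\ell$ by fixing some variables at their values in $\hat x$, then
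\begin{equation}
|L_y(F_\ell-F'_\ell)|\le C\,e_\ell(y;\hat x)^{1/2},
\label{eq:subst}
\end{equation}
where $C$ is the constant in \eqref{eq:coeff}.
\end{lemma}

\begin{proof}
The first claim follows from $1-x_i^2=(1-|x_{\Delta_\ell}|^2)+\sum_{j\ne i}x_j^2$ and
\[
1-T_\alpha^2=\sum_{i:\,\alpha_i\ge1}(1-x_i^2)\,U_{\alpha_i-1}(x_i)^2\prod_{j<i}T_{\alpha_j}(x_j)^2.
\]
For $|a|\le1$, we have $(T_k(t)-T_k(a))/(t-a)=U_{k-1}(a)+2\sum_{j=1}^{k-1}U_{k-1-j}(a)T_j(t)$. The absolute values of these coefficients sum to at most $k^2$. Fixing the variables one at a time thus changes $T_\alpha$ by $\sum_i(x_i-\hat x_i)q_i$, where $L_y(q_i^2)^{1/2}\le\alpha_i^2$. Now apply the Cauchy--Schwarz inequality and \eqref{eq:coeff}.
\end{proof}

We use two known results. The first is a consequence of \citet[Theorem~1.7]{baldi}. For a constraint list in at least two variables that contains the unit ball constraint and defines a nonempty set $K_\ell$, there is a constant $A$ with the following property. Every $q$ of degree at most $m$ that is positive on $K_\ell$ lies in the quadratic module truncated at any degree at least $A(m\|q\|/\min_{K_\ell}q)^A$. Here equalities count as pairs of inequalities. One constant $A$ serves the whole catalogue.

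The second is Bernstein approximation. Suppose that $|S|\le w$ and $|g(s)-g(s')|\le A'|s-s'|^\vartheta$ on $[-1,1]^S$, with $\vartheta\in(0,1]$. For each $m\ge1$ there is a polynomial $\mathcal B_mg$ of degree at most $m$, linear in $g$, with
\begin{equation}
\|\mathcal B_mg\|\le\|g\|,\qquad\|\mathcal B_mg-g\|\le CA'm^{-\vartheta/2}.
\label{eq:bern}
\end{equation}
One takes the Bernstein polynomial of degree $\lfloor m/w\rfloor$ in each variable, or $g(0)$ if $m<w$.

\begin{lemma}[Rounding]
\label{lem:round}
Let $\kappa\ge C$, and fix the perturbation. There is $\delta=C\kappa^{-c}$ such that every $y\in\Sk$ has a random configuration $z$, with expectation denoted $\langle\cdot\rangle$, satisfying
\[
|\langle F_\ell(z_\ell)\rangle-L_y(F_\ell)|\le\delta,\qquad
\bigl|\langle|z_\ell-\hat x_{\Delta_\ell}|^2\rangle-e_\ell(y;\hat x)\bigr|\le\delta,\qquad
\langle\psi_{S_{\ell r}}(z_\ell,z_r)\rangle\le\delta
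\]
for all nodes $\ell$, edges $\ell r$ and points $\hat x\in K$. The same holds for the relaxation restricted to a subtree.
\end{lemma}

\begin{proof}
Put $m=\lfloor\kappa^c\rfloor$ with $c$ small. Let $q\in\R[x_{\Delta_\ell}]_m$ have $\|q\|\le1$. The result of Baldi and Mourrain, applied to $q-\min_{K_\ell}q+1/m$, gives $L_y(q)\ge\min_{K_\ell}q-1/m$. By the minimax theorem, there is a probability measure $\mu_\ell$ on $K_\ell$ with
\[
\Bigl|\int q\,d\mu_\ell-L_y(q)\Bigr|\le\|q\|/m\qquad(\deg q\le m).
\]
This proves the second estimate for $z_\ell\sim\mu_\ell$. It also proves the first, because the Chebyshev terms of degree above $m$ contribute at most $C/m^2$ by \eqref{eq:coeff} and Lemma~\ref{lem:cheb}.

Adjacent cliques share $L_y$ on their overlap. By \eqref{eq:bern}, the integrals of a $1$-Lipschitz function of the overlap against $\mu_\ell$ and $\mu_r$ differ by at most $Cm^{-1/2}$. Kantorovich duality gives a coupling of $\mu_\ell$ and $\mu_r$ with mean mismatch at most $Cm^{-1/2}$. Glue these couplings along the tree. Jensen's inequality gives the third estimate.
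\end{proof}

\section{From a motivating example}
\label{sec:motivation}

The perturbation does not restore value exactness, even for a very simple member of the class.

\begin{example}[A chain that is never exact]
\label{ex:kink}
Let $p=2n$, and minimize $\sum_{j=1}^n(2u_j-v_j)$. The clique $\{t_j,u_j\}$ carries the linear constraints $|t_j|\le u_j\le\frac12$. The clique $\{t_j,v_j\}$ carries $v_j^2\le t_j^2\le\frac14$. Add the ball constraints and list the cliques pair by pair along a path. A configuration is repaired by taking $t_j$ from the first clique of its pair and clipping $v_j$ to $[-|t_j|,|t_j|]$. Both assumptions therefore hold. Choose $\sigma_0$ so that every $F_\ell-f_\ell$ is $\frac1{10}$-Lipschitz when $\sigma\le\sigma_0$.
\end{example}

\begin{proposition}
\label{prop:kink}
In Example~\ref{ex:kink}, let $\sigma\le\sigma_0$ and $\gamma_\kappa=1/(768\kappa^4)$. For every realization of the perturbation, the unique minimizer is $x^\star=0$ and $\rho_\kappa\le F^\star-n\gamma_\kappa$. Every optimal $y$ satisfies $p^{-1}\sum_\ell e_\ell(y;x^\star)\ge c\kappa^{-8}$.
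\end{proposition}

\begin{proof}
\emph{Global problem.} Subtract constants so that $F_\ell(0)=0$. On $K$ we have $u_j\ge|t_j|\ge|v_j|$, so the $j$th pair costs at least $u_j/2$. Hence $x^\star=0$.

\emph{Relaxation.} Let $h=1/(96\kappa^4)$. Consider the functional $q\mapsto\frac12(q(h)+q(-h))-q(0)$ on polynomials of degree at most $2\kappa$, with the maximum norm on $[-\frac12,\frac12]$. By Markov's polynomial inequality, its norm is at most $32\kappa^4h^2=h/3$. It annihilates constants. It is therefore represented by $\nu_+-\nu_-$, where $\nu_\pm$ are positive measures on that interval of equal mass $m\le h/6$. Thus the probability measures
\[
\mu_1=\frac{\delta_0+\nu_+}{1+m},\qquad\mu_2=\frac{\frac12(\delta_h+\delta_{-h})+\nu_-}{1+m}
\]
have equal moments through degree $2\kappa$. Their images under $t\mapsto(t,|t|)$ define feasible moments on the two cliques of a pair. At such a point, the two objectives are at most $3|t|$ and $-|t|/2$. The pair has value at most $(3m/2-h/2)/(1+m)\le-h/8=-\gamma_\kappa$.

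\emph{Error.} For an optimal $y$, \eqref{eq:subst} gives $n\gamma_\kappa\le C\sum_\ell e_\ell(y;0)^{1/2}$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

Criteria that assume exactness never apply to this example, and its error cannot decay faster than a power of $\kappa$. Its pairs do not interact, so their errors cannot spread. In a coupled problem, the accumulated gap might favor an entirely different trajectory. We show next that the perturbation prevents this.

\section{Approximate extendability without value exactness}
\label{sec:main}

Assumptions~\ref{as:data} and~\ref{as:penalty} hold throughout this section.

\subsection{Corridors and loss of memory}

\begin{definition}[Corridor and memory]
A \emph{corridor of length $N$} is a path $v_0,\dots,v_{N+1}$ in $\T$. Put $S_k=S_{v_{k-1}v_k}$. Its \emph{body} $U$ is the component containing $v_1,\dots,v_N$ after the edges $v_0v_1$ and $v_Nv_{N+1}$ are deleted. Let $H_U$ consist of the terms of $H$ that involve only nodes of $U$. For $s\in[-1,1]^{S_1}$ and $t\in[-1,1]^{S_{N+1}}$, set
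\[
G(s,t)=\min_z\bigl\{\psi_{S_1}(s,z_{v_1})+H_U(z)+\psi_{S_{N+1}}(z_{v_N},t)\bigr\}.
\]
The \emph{memory} of the corridor is $\omega=\max|Q|$, where
\[
Q(s,s',t,t')=G(s',t)-G(s,t)-G(s',t')+G(s,t').
\]
\end{definition}

The function $G$ is $\theta$-H\"older with constant $\Gamma$ in each argument, so $\omega\le2B$. Fixing $s'$ and $t'$ gives functions $G_1,G_2$ with
\begin{equation}
|G(s,t)-G_1(s)-G_2(t)|\le\omega\qquad\text{for all }s,t.
\label{eq:split}
\end{equation}
A corridor of small memory thus nearly decouples its two sides.

The next lemma is the main step toward a polynomial order. We vary the objective of each clique in the direction of the difference of two value functions. This direction depends only on earlier cliques, and at every clique it moves the same bounded quantity the same way.

\begin{lemma}[Loss of memory at polynomial length]
\label{lem:poly}
For every corridor of length $N$ and every integer $1\le m\le D$,
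\begin{equation}
\E\,\omega^{2+4w/\theta}\le C\Bigl(m^{-\theta/2}+\frac{m^{w+3}}{\sigma\sqrt N}\Bigr).
\label{eq:memory}
\end{equation}
In particular, for $\zeta\in(0,1]$ we have $\E\omega\le\zeta$ if $D\ge(2/\zeta)^C$ and $N\ge\sigma^{-2}(2/\zeta)^C$.
\end{lemma}

\begin{proof}
Condition on the perturbations of all nodes other than $v_1,\dots,v_N$. Fix $s,s',t,t'$ and write $Q=Q(s,s',t,t')$.

\emph{Value functions.} For $a\in K_{v_k}$, let $A_k(a)$ be the least total cost of the branches of $U$ hanging from $v_k$, including their edges to $v_k$, given $z_{v_k}=a$. After conditioning, $A_k$ is deterministic. Define $V_1^s=\psi_{S_1}(s,\cdot)$ and
\[
V_{k+1}^s(r)=\min_{a\in K_{v_k}}\bigl\{V_k^s(a_{S_k})+A_k(a)+F_{v_k}(a)+\psi_{S_{k+1}}(a,r)\bigr\}.
\]
Then $V_{N+1}^s=G(s,\cdot)$. Put $g_k=V_k^{s'}-V_k^s$. This function has $\|g_k\|\le B$, is $\theta$-H\"older with constant $2\Gamma$, and depends only on the perturbations of $v_1,\dots,v_{k-1}$.

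For $r\in\{t,t'\}$, take optimal configurations for $G(s,r)$ and $G(s',r)$. Let $a_k^r$ and $\bar a_k^r$ be the $S_k$-coordinates of their entries at $v_k$. In the first configuration, replace the part before $v_k$ by an optimal one starting from $s'$. This gives $G(s',r)\le G(s,r)+g_k(a_k^r)$. The symmetric replacement gives $G(s,r)\le G(s',r)-g_k(\bar a_k^r)$. Hence
\begin{equation}
g_k(a_k^r)\ \ge\ g_{N+1}(r)\ \ge\ g_k(\bar a_k^r)\qquad(1\le k\le N).
\label{eq:monotone}
\end{equation}

\emph{A bounded quantity with positive derivatives.} Let
\[
\Phi=\log\bigl(e^{-G(s,t)}+e^{-G(s,t')}\bigr)-\log\bigl(e^{-G(s',t)}+e^{-G(s',t')}\bigr).
\]
Then $|\Phi|\le B$. Let $\pi$ and $\bar\pi$ be the probability vectors on the two endpoints $t,t'$ proportional to $e^{-G(s,\cdot)}$ and $e^{-G(s',\cdot)}$. The numbers $\pi(t)$ and $\bar\pi(t)$ are the values of the logistic function at $G(s,t')-G(s,t)$ and $G(s',t')-G(s',t)$. These arguments lie in $[-B,B]$, and their difference is $Q=g_{N+1}(t)-g_{N+1}(t')$. Therefore
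\begin{equation}
\sum_r(\pi(r)-\bar\pi(r))\,g_{N+1}(r)=(\pi(t)-\bar\pi(t))\,Q\ge cQ^2.
\label{eq:logistic}
\end{equation}

Write $h_k=\mathcal B_mg_k=\sum_\alpha\hat h_{k\alpha}T_\alpha$, a polynomial in the variables $S_k\subseteq\Delta_{v_k}$. For $1\le|\alpha|\le m$, set
\[
\beta_{k\alpha}=-\sigma^{-1}|\alpha|^{w+3}\hat h_{k\alpha},\qquad\partial_k=\sum_\alpha\beta_{k\alpha}\frac{\partial}{\partial\xi_{v_k\alpha}}.
\]
By \eqref{eq:noise}, $\partial_k$ differentiates in the direction that subtracts $h_k-\hat h_{k0}$ from $F_{v_k}$. Orthogonality of the $T_\alpha$ and $\|h_k\|\le B$ give
\begin{equation}
\sum_\alpha\beta_{k\alpha}^2\le C\sigma^{-2}m^{2w+6}.
\label{eq:beta}
\end{equation}
Each value of $G$ is a minimum of affine functions of $\xi$ with bounded slopes. It is thus Lipschitz in $\xi$, and almost everywhere its derivative is that of any minimizing affine function. The constant $\hat h_{k0}$ cancels in $\Phi$. By \eqref{eq:bern}, \eqref{eq:monotone} and \eqref{eq:logistic}, almost surely
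\begin{equation}
\partial_k\Phi=\sum_r\pi(r)h_k(a_k^r)-\sum_r\bar\pi(r)h_k(\bar a_k^r)\ \ge\ cQ^2-Cm^{-\theta/2}.
\label{eq:positive}
\end{equation}

\emph{Integration by parts.} The coefficients $\beta_{k\alpha}$ depend only on the perturbations of $v_1,\dots,v_{k-1}$. Integrating by parts in the variables $\xi_{v_k\alpha}$ gives
\[
\E\,\partial_k\Phi=\E[\Phi Y_k],\qquad Y_k=-\sum_\alpha\beta_{k\alpha}\,\frac{\varrho'}{\varrho}(\xi_{v_k\alpha}).
\]
The variables $(\varrho'/\varrho)(\xi_{v_k\alpha})$ are independent and centered, with finite variance. So the $Y_k$ are martingale differences, and \eqref{eq:beta} yields
\[
\sum_{k=1}^N\E\,\partial_k\Phi\le B\Bigl(\sum_{k=1}^N\E Y_k^2\Bigr)^{1/2}\le C\sigma^{-1}m^{w+3}\sqrt N.
\]
Together with \eqref{eq:positive}, this bounds $\E Q^2$ by the right side of \eqref{eq:memory}.

\emph{Uniformity in the boundary values.} The function $Q$ is bounded and $\theta$-H\"older, with fixed constants, on a cube of dimension at most $4w$. Hence $|Q|\ge\omega/2$ on a subset of relative volume at least $c\,\omega^{4w/\theta}$. Averaging the bound on $\E Q^2$ over this cube proves \eqref{eq:memory}. For the last claim, take $m$ to be a large fixed power of $2/\zeta$, rounded up, and use Jensen's inequality.
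\end{proof}

A perturbation of fixed degree may be unable to approximate $g_k$. Memory is still lost in that case, but our bound on the required length is much larger.

\begin{lemma}[Loss of memory for every degree]
\label{lem:linear}
Let $D\ge1$ and $\zeta\in(0,1]$. Every corridor of length $N\ge\exp\bigl((2/(\sigma\zeta))^C\bigr)$ has $\E\omega\le\zeta$.
\end{lemma}

\begin{proof}
\emph{Quadratic growth with positive probability.} First consider a corridor of length $J$. Write $z=(z_{v_1},\dots,z_{v_J})\in\R^{n}$, where $n\le wJ$. Let $u\in\R^n$ collect the linear coefficients of the perturbations of these nodes, and condition on all other coefficients. Minimizing $H_U$ over the hanging branches leaves a function $A(z)+u\cdot z$, with $A$ continuous and independent of $u$.

For a suitable $\lambda=c\sigma$, each coordinate of $u$ has density at least $c/\sigma$ on an interval $I$ of length $3\lambda$. Let $I_0$ be its middle third. Call $u$ \emph{good} if some $a\in\prod_kK_{v_k}$ satisfies
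\begin{equation}
A(z)+u\cdot z\ge A(a)+u\cdot a+\tfrac\lambda2|z-a|^2\qquad\text{for all }z\in\textstyle\prod_kK_{v_k}.
\label{eq:good}
\end{equation}
The good set is closed. For $u'\in I_0^n$, choose a minimizer $a(u')$ of $A(z)-\frac\lambda2|z|^2+u'\cdot z$. Completing the square shows that $\Psi(u')=u'-\lambda a(u')\in I^n$ is good. Comparing two minimizers gives $(u'-u'')\cdot(a(u')-a(u''))\le0$, and hence $|\Psi(u')-\Psi(u'')|\ge|u'-u''|$. So $I_0^n$ is a $1$-Lipschitz image of a set of good points of $I^n$. The good points of $I^n$ therefore have volume at least $\lambda^n$, and $u$ is good with probability at least $e^{-CJ}$.

\emph{Exchange.} Suppose that $u$ is good, and let $z,z'$ be optimal for $G(s,t)$ and $G(s',t')$. The two end penalties total at most $2B$, so \eqref{eq:good} gives $|z-a|^2,|z'-a|^2\le4B/\lambda$. Thus $|z_{v_k}-z'_{v_k}|^2\le16B/(\lambda J)$ for some $k$. Exchange the parts of the two configurations beyond $v_k$, including their endpoints. Only the penalty on the edge after $v_k$ changes, and the triangle inequality gives
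\[
G(s,t')+G(s',t)\le G(s,t)+G(s',t')+C(\sigma J)^{-\theta/2}.
\]
Interchanging $t$ and $t'$ shows that $\omega\le C(\sigma J)^{-\theta/2}$.

\emph{Repetition.} A corridor of length $N$ contains $\lfloor N/J\rfloor$ corridors of length $J$ with disjoint bodies, and hence with independent memories. Its function $G$ has the form $\min_{s_1,t_1}\{A'(s,s_1)+G'(s_1,t_1)+A''(t_1,t)\}$, where $G'$ belongs to any one of them. By \eqref{eq:split}, its memory is at most four times the memory of that shorter corridor. Consequently,
\[
\E\omega\le C(\sigma J)^{-\theta/2}+2B(1-e^{-CJ})^{\lfloor N/J\rfloor}.
\]
Take $J=\lceil C\sigma^{-1}\zeta^{-2/\theta}\rceil$.
\end{proof}

\subsection{From local optimality to the global minimizer}

We use a continuous form of the isolation lemma; compare \citet{beier}.

\begin{lemma}[Isolation]
\label{lem:isolation}
Let $A$ be a fixed function on $K_v$ that is bounded below and not identically $+\infty$. Let $u$ be the vector of linear coefficients of the perturbation of node $v$. For $\eta\ge0$, the set of points at which $A(a)+u\cdot a$ is within $\eta$ of its infimum has expected diameter at most $C\sqrt{\eta/\sigma}$.
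\end{lemma}

\begin{proof}
Fix all coordinates of $u$ except $u_i=t$, and let $\phi(t)$ be the infimum. The function $\phi$ is concave and $1$-Lipschitz. A point $a$ of the set satisfies $\phi(t\pm h)\le\phi(t)+\eta\pm ha_i$ for $h>0$. The width of the set in coordinate $i$ is therefore at most
\[
\bigl(2\phi(t)-\phi(t+h)-\phi(t-h)+2\eta\bigr)/h.
\]
The second difference in the numerator is nonnegative and has integral at most $2h^2$ over $\R$. The density of $t$ is at most $C/\sigma$. So the expected width is at most $Ch/\sigma+2\eta/h$. Optimize over $h$ and sum over $i$.
\end{proof}

Apply this with $\eta=0$ to $a\mapsto\min\{H(z):z_v=a\}$ for each $v$, conditioning on the other coefficients. It follows that $H$ almost surely has a unique minimizer. By Assumption~\ref{as:penalty}, this is the unique minimizer $x^\star$ of \eqref{eq:pop}.

\begin{definition}[Excess and shielding]
The \emph{excess} of a configuration on a set $P$ of nodes is
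\[
\exc_P(z)=H(z)-\min\{H(z'):z'=z\text{ outside }P\}.
\]
A subtree $P$ \emph{$N$-shields} a node $v\in P$ if $P$ has at most two neighbors outside itself, each at distance at least $2N+3$ from $v$.
\end{definition}

If $P_1,\dots,P_J\subseteq W$ are disjoint and pairwise nonadjacent, they can be reoptimized simultaneously. Hence
\begin{equation}
\sum_j\exc_{P_j}(z)\le\exc_W(z)\le H(z)-F^\star.
\label{eq:additive}
\end{equation}

For an accuracy $\eps\in(0,1]$, set $\eta=c\sigma\eps^2$ with $c$ small. Use Lemma~\ref{lem:poly} or~\ref{lem:linear} to choose $N$ so that all corridors of length $N$ have $\E\omega\le\eta\eps/16$. We call $(\eta,N)$ the \emph{scales for $\eps$}. They do not depend on $p$.

\begin{lemma}[Local rigidity]
\label{lem:rigid}
Let $(\eta,N)$ be the scales for $\eps$, and let $P$ be a subtree that $N$-shields $v$. There is a random variable $Z_v\ge0$ with $\E Z_v\le\eps$ such that, almost surely, every configuration satisfies
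\begin{equation}
|z_v-x^\star_{\Delta_v}|^2\le Z_v+\frac4\eta\exc_P(z).
\label{eq:rigid}
\end{equation}
\end{lemma}

\begin{proof}
We treat two neighbors $r_1,r_2$; a missing neighbor is simply omitted. The path from $r_1$ to $v$ has at least $2N+2$ inner nodes. Choose $N$ consecutive ones that avoid the node of this path nearest to $r_2$. They define a corridor that separates $r_1$ from $v$. Its body contains none of $r_1,r_2,v$, and so lies in $P$. Let $\omega_1$ be its memory, and define $\omega_2$ in the same way.

For $\tau=(\tau_1,\tau_2)\in K_{r_1}\times K_{r_2}$, let $W^\tau(a)$ be the least total value of the terms of $H$ that involve $P$, subject to $z_{r_i}=\tau_i$ and $z_v=a$. Splitting at the first corridor gives
\[
W^\tau(a)=\min_{s,t}\{A'(s)+G(s,t)+A''(t,a)\},
\]
where $A',A''$ may take the value $+\infty$ and only $A'$ depends on $\tau_1$. By \eqref{eq:split}, changing $\tau_1$ changes $W^\tau$ by a constant, up to an error of at most $2\omega_1$. The analogous statement holds for $\tau_2$. Thus $W^\tau-W^{\tau'}$ has oscillation at most $4(\omega_1+\omega_2)$ for all $\tau,\tau'$.

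Fix a deterministic $\tau^0$. Let $\mathcal N$ be the set where $W^{\tau^0}$ is within $9\eta$ of its minimum, and put
\[
Z_v=4\cdot\mathbf 1\{\max(\omega_1,\omega_2)>\eta\}+2\operatorname{diam}\mathcal N.
\]
Markov's inequality and Lemma~\ref{lem:isolation} give $\E Z_v\le\eps/2+C\sqrt{\eta/\sigma}\le\eps$.

Since $K_v$ lies in the unit ball, \eqref{eq:rigid} is trivial unless $\omega_1$, $\omega_2$ and $\exc_P(z)$ are all at most $\eta$. In that case, $z_v$ minimizes $W^\tau$ to within $\eta$ for $\tau=(z_{r_1},z_{r_2})$, so $z_v\in\mathcal N$. Also $x^\star_{\Delta_v}\in\mathcal N$, because $\exc_P(x^\star)=0$. Their squared distance is at most $2\operatorname{diam}\mathcal N$.
\end{proof}

\subsection{Extendability at an order independent of the number of cliques}

\begin{theorem}[Approximate global extendability]
\label{thm:main}
Let Assumptions~\ref{as:data} and~\ref{as:penalty} hold for the perturbed objective \eqref{eq:noise}, and let $\sigma,\eps\in(0,1]$. Put $\Lambda_0=(2/(\sigma\eps))^C$, with $C$ sufficiently large, and let
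\[
\Lambda=\begin{cases}\Lambda_0&\text{if $\T$ is a path and }D\ge\Lambda_0,\\ \exp(\Lambda_0)&\text{if $\T$ is a path and }D<\Lambda_0,\\ \exp(\exp(\Lambda_0))&\text{otherwise.}\end{cases}
\]
The minimizer $x^\star$ is almost surely unique. For every $p$ and every $\kappa\ge\max\{\Lambda,D\}$, there is a random variable $Z\ge0$ with $\E Z\le\eps$ such that, almost surely,
\begin{equation}
\frac1p\sum_{\ell=1}^pe_\ell(y;x^\star)\le Z+\frac\Lambda p\bigl(L_y(F)-F^\star\bigr)_+\qquad\text{for all }y\in\Sk.
\label{eq:main}
\end{equation}
The last term vanishes for every optimal $y$.
\end{theorem}

\begin{proof}
Let $(\eta,N)$ be the scales for $\eps$. A ball of radius $2N+2$ in $\T$ has at most $\nu$ nodes, where $\nu=4N+5$ for a path and $\nu=(b+1)^{2N+2}$ in general. Put $R=\lceil\nu/\eps\rceil$.

\emph{Cutting the tree.} Root $\T$. Repeatedly mark a deepest node whose remaining subtree has more than $R$ nodes, and delete that subtree. At most $p/R$ nodes are marked. Close the marked set under lowest common ancestors to obtain a set $X$ with $|X|\le2p/R$. Each component of $\T-X$ has at most $R$ nodes. It has at most one neighbor above it. It also has at most one below it, since the lowest common ancestor of two such neighbors would lie in the component.

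At most $\nu|X|\le2\eps p$ nodes are within distance $2N+2$ of $X$. Every other node is $N$-shielded by its component. Sum \eqref{eq:rigid} over the shielded nodes, bound the remaining terms by $4$, and use \eqref{eq:additive}. For every configuration this gives
\begin{equation}
\sum_\ell|z_\ell-x^\star_{\Delta_\ell}|^2\le8\eps p+\sum_{v\text{ shielded}}Z_v+\frac{4R}\eta\bigl(H(z)-F^\star\bigr).
\label{eq:growth}
\end{equation}

\emph{Passing to pseudo-moments.} Round $y$ by Lemma~\ref{lem:round}, so that $\langle H(z)\rangle\le L_y(F)+2p\delta$. Averaging \eqref{eq:growth} yields
\[
\frac1p\sum_\ell e_\ell(y;x^\star)\le8\eps+\frac1p\sum_vZ_v+\Bigl(1+\frac{8R}\eta\Bigr)\delta+\frac{4R}{\eta p}\bigl(L_y(F)-F^\star\bigr).
\]
Since $\delta=C\kappa^{-c}$, the third term is at most $\eps$ when $\kappa\ge(2R/(\eta\eps))^C$. The first three terms do not depend on $y$ and then have expectation at most $10\eps$. Replace $\eps$ by $\eps/10$.

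\emph{Size of $\Lambda$.} If $D\ge\Lambda_0$, Lemma~\ref{lem:poly} makes $N$ polynomial in $2/(\sigma\eps)$. For any $D$, Lemma~\ref{lem:linear} makes it at most exponential in such a polynomial. The two values of $\nu$ now give the three cases.
\end{proof}

\begin{corollary}[Most atoms are nearly extendable]
\label{cor:atoms}
Choose the order in Theorem~\ref{thm:main} for accuracy $\eps^3$. With probability at least $1-\eps$, every optimal $y$ has at least $(1-\eps)p$ cliques with $e_\ell(y;x^\star)\le\eps$. On each of them, the vector of first moments is within $\sqrt\eps$ of $x^\star_{\Delta_\ell}$. In any atomic decomposition of such a block, an atom of weight $\lambda$ is within $\sqrt{\eps/\lambda}$ of $x^\star_{\Delta_\ell}$.
\end{corollary}

\begin{proof}
By Markov's inequality, $Z\le\eps^2$ with probability at least $1-\eps$. Then at most $\eps p$ of the nonnegative terms $e_\ell$ exceed $\eps$. The remaining claims follow from \eqref{eq:error} and the Cauchy--Schwarz inequality.
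\end{proof}

\section{Examples for the hypotheses}
\label{sec:examples}

One construction shows that the perturbation, the exact penalty, and the bound on the tree degree are each needed. It plays the role of the small-gap example of \citet{sun} at an arbitrary order.

\begin{example}[A shared switch]
\label{ex:switch}
Fix $\kappa\ge2$, $D=1$ and $0\le\sigma\le\sigma_0$. Add one variable $\beta$ to every clique of Example~\ref{ex:kink}. Replace the upper bounds by $u_j\le\beta$ and $t_j^2\le\beta^2$. In each clique, impose $(1-2\beta)x_i=0$ for each of its variables $x_i$, including $\beta$. Thus either $\beta=\frac12$ or all variables vanish. The unperturbed objective is $\sum_j(2u_j-v_j+\gamma_\kappa\beta)$.
\end{example}

\emph{Global problem.} Consider the event that the total coefficient of $\beta$ lies in $[n\gamma_\kappa/2,3n\gamma_\kappa/2]$. It is certain if $\sigma=0$, and otherwise its probability tends to one as $n\to\infty$. On this event, every feasible point with $\beta=\frac12$ has positive cost. Hence $x^\star=0$ and $F^\star=0$.

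\emph{Relaxation.} The moments of Proposition~\ref{prop:kink}, with $\beta=\frac12$, give $\rho_\kappa\le-n\gamma_\kappa/4<0$. Let $y$ be optimal. Put $\chi=1-2\beta$ and $\lambda=L_y(\chi)$. The equalities give $L_y(\chi q)=\lambda q(0)$ for clique polynomials of degree at most $2\kappa-1$. In particular, $\lambda=L_y(\chi^2)\ge0$. If $g$ is $1$ or an assigned inequality and $\deg(gq^2)\le2\kappa$, then
\[
L_y(gq^2)-\lambda g(0)q(0)^2=L_y\bigl(g\,(q-q(0)\chi)^2\bigr)\ge0.
\]
So the functional $q\mapsto L_y(q)-\lambda q(0)$ satisfies every constraint except normalization. It has mass $1-\lambda\ge0$ and objective value $\rho_\kappa$. Zero mass would force its first moments, and hence $\rho_\kappa$, to vanish. If $0<\lambda<1$, normalizing it would give a value below $\rho_\kappa$. Therefore $\lambda=0$.

\emph{Extendability.} Over the whole optimal face, the block of $\beta$ is the evaluation at $\frac12$. Thus $e_\ell(y;x^\star)\ge\frac14$ on every clique. Since $\kappa$ is arbitrary and the local data are uniformly bounded, we obtain three conclusions.
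\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Order the cliques along a path. Then Assumption~\ref{as:data} holds, so Assumption~\ref{as:penalty} cannot be omitted.
\item Instead, join each $v_j$-clique to its $u_j$-clique, and every other $u_j$-clique to the $u_1$-clique. To repair a configuration, take $\beta$ from the $u_1$-clique. If both cliques of a pair agree with this value, repair the pair as before. Otherwise set $t_j=u_j=v_j=0$, and charge the move to an edge of that pair with mismatch at least $\frac12$. Assumption~\ref{as:penalty} holds uniformly, so the bound on the degree of $\T$ cannot be omitted.
\item For $n=1$ and $\sigma=0$, both assumptions hold. So the perturbation cannot be omitted.
\end{enumerate}

\section{Testing extendability clique by clique}
\label{sec:test}

Theorem~\ref{thm:main} does not say which cliques are accurate. For chains, we now give a test that identifies them. Like the optimal-face test of \citet{sun}, it maximizes a squared deviation. In place of the constraint $L_y(F)=\rho_\kappa$, it uses local inequalities that every global minimizer satisfies.

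\subsection{A local convex program}

Let $\T$ be the path $1,\dots,p$, and let $\hat x\in K$. Write $d_k(y)=e_k(y;\hat x)$, with $d_0=d_{p+1}=0$. For a radius $R$, let $W_\ell$ be the set of cliques within distance $R$ of $\ell$. Define
\begin{equation}
\begin{aligned}
\Theta_\ell(\hat x)=\sup_y\quad&d_\ell(y)\\
\text{s.t.}\quad&y\text{ satisfies the order-$\kappa$ constraints of the cliques in }W_\ell,\\
&\sum_{i<k<j}\bigl(L_y(F_k)-F_k(\hat x_{\Delta_k})\bigr)\le\Gamma\bigl(d_i(y)^{\theta/2}+d_j(y)^{\theta/2}\bigr)\\
&\qquad\text{for }\max\{0,\ell-R\}\le i<\ell<j\le\min\{p+1,\ell+R\}.
\end{aligned}
\label{eq:test}
\end{equation}
This program is convex, and its size does not depend on $p$. For $\theta=1$, it is semidefinite representable. Setting it up requires valid constants $\Gamma$ and $\theta$, such as those from Proposition~\ref{prop:repair}.

\begin{theorem}[A local certificate]
\label{thm:test}
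Let $\T$ be a path, and let Assumptions~\ref{as:data} and~\ref{as:penalty} hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every $R$, $\kappa$ and $\hat x\in K$, every global minimizer satisfies $|x^\star_{\Delta_\ell}-\hat x_{\Delta_\ell}|^2\le\Theta_\ell(\hat x)$. This holds for any objective with $\min H=F^\star$, including an unperturbed one.
\item For $\sigma,\eps\in(0,1]$, there are $R$ and $\Lambda$, independent of $p$, with the following property. For $\kappa\ge\max\{\Lambda,D\}$, there are random variables $Z'_\ell\ge0$ with $\E Z'_\ell\le\eps$ such that, almost surely,
\[
\sum_{\ell=1}^p\bigl(\Theta_\ell(\hat x)-Z'_\ell\bigr)_+\le\Lambda\bigl(F(\hat x)-F^\star\bigr)\qquad\text{for all }\hat x\in K.
\]
If $D\ge(2/(\sigma\eps))^C$, one can take $R,\Lambda\le(2/(\sigma\eps))^C$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Validity.} Let $z$ agree with $\hat x$ on the cliques strictly between $i$ and $j$, and with $x^\star$ elsewhere. The inequality $H(z)\ge F^\star$ shows that the evaluation at $x^\star$ satisfies the constraint indexed by $(i,j)$. This evaluation is therefore feasible in \eqref{eq:test}, which proves (a).

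\emph{Parameters for (b).} Let $(\eta,N)$ be the scales for $\eps$, and let $(\eta',N')$ be the scales for $\eps'=(\eta\eps)^{2/\theta}$. Put
\[
J=\lceil1/(\eta'\eps')\rceil,\qquad R=J(4N'+6)+2N+2.
\]
Take $\kappa$ so large that $\delta\le\eps'$ and $R\delta^{\theta/2}\le\eta\eps$. Fix $\ell$, and write $W=W_\ell$. The ball constraints give $d_k\le4$. Suppose for now that $\exc_W(\hat x)\le\eta\eps$.

Let $y$ be feasible in \eqref{eq:test}, and round it to $z$ on $W$. Let $z^{ij}$ agree with $z$ strictly between $i$ and $j$, and with $\hat x$ elsewhere. By the triangle inequality, its mean penalty on the edge $(i,i+1)$ is at most $\Gamma(d_i+\delta)^{\theta/2}+\delta$, and similarly at $j$. Moreover, $\exc_W(z^{ij})=H(z^{ij})-H(\hat x)+\exc_W(\hat x)$. Lemma~\ref{lem:round} and the constraint indexed by $(i,j)$ now give
\begin{equation}
\langle\exc_W(z^{ij})\rangle\le C\bigl(d_i^{\theta/2}+d_j^{\theta/2}+\eta\eps\bigr).
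\label{eq:cut}
\end{equation}

\emph{Two accurate cliques.} If $\ell-R\ge1$, choose $J$ disjoint, pairwise nonadjacent intervals of $4N'+5$ nodes strictly between $\ell-R$ and $\ell$. Each such interval $P$ is an $N'$-shield for its center $v$. Take the widest pair $(i,j)$, for which \eqref{eq:cut} is at most $C$. Apply Lemma~\ref{lem:rigid}, with accuracy $\eps'$, to both $z^{ij}$ and $\hat x$. This gives
\[
d_v\le\delta+4Z_v+\frac8{\eta'}\bigl(\langle\exc_P(z^{ij})\rangle+\exc_P(\hat x)\bigr).
\]
Average over the $J$ intervals and use \eqref{eq:additive}. Some center $i_0$ satisfies
\[
d_{i_0}\le Z^-:=C\eps'+\frac4J\sum_vZ_v.
\]
The variable $Z^-$ depends on neither $y$ nor $\hat x$, and $\E Z^-\le C\eps'$. If $\ell-R\le0$, take $i_0=0$ and $Z^-=0$. In the same way, we obtain $j_0>\ell$ with $d_{j_0}\le Z^+$ and $\E Z^+\le C\eps'$.

\emph{The selected clique.} The window $W$ is an $N$-shield for $\ell$. Apply Lemma~\ref{lem:rigid}, with accuracy $\eps$, to $z^{i_0j_0}$ and $\hat x$. By \eqref{eq:cut},
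\[
d_\ell\le Z'_\ell:=4Z_\ell+C\eps+\frac C\eta\bigl((Z^-)^{\theta/2}+(Z^+)^{\theta/2}\bigr).
\]
Jensen's inequality and $(\eps')^{\theta/2}=\eta\eps$ give $\E Z'_\ell\le C\eps$. If instead $\exc_W(\hat x)>\eta\eps$, use $\Theta_\ell\le4$. In both cases,
\[
\Theta_\ell(\hat x)\le Z'_\ell+\frac4{\eta\eps}\exc_{W_\ell}(\hat x).
\]
Distinct windows whose centers are congruent modulo $2R+2$ are disjoint and nonadjacent. So \eqref{eq:additive} gives $\sum_\ell\exc_{W_\ell}(\hat x)\le(2R+2)(F(\hat x)-F^\star)$. Rescaling $\eps$ proves the inequality in (b). If $D$ is as large as stated, Lemma~\ref{lem:poly} supplies both $N$ and $N'$, and all parameters are polynomial.
\end{proof}

Under the hypothesis of Proposition~\ref{prop:repair}(a), the relaxation itself provides a suitable $\hat x$. Rounding an optimal $y$ and repairing the result gives $\langle F(\hat x)\rangle\le F^\star+2p\delta$. Once $2\Lambda\delta\le\eps$, which is again a condition independent of $p$, the certified bounds $\Theta_\ell(\hat x)$ have expected average at most $2\eps$.

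\subsection{Chains with separable constraints}

When the constraints do not couple the states, optimal pseudo-moments themselves satisfy the inequalities of the test. This removes the averaging over cliques.

\begin{corollary}[Every clique is accurate]
\label{cor:each}
Let Assumption~\ref{as:data} hold with $\Delta_k=\{s_{k-1},s_k\}$ for disjoint blocks of variables $s_0,\dots,s_p$. Suppose that every constraint other than the clique ball constraints involves one block and is assigned to all cliques containing it. Suppose also that these constraints include $\frac12-|s_k|^2\ge0$. Then, for $\sigma,\eps\in(0,1]$ and $\kappa$ as in Theorem~\ref{thm:test}(b),
\[
\E\sup_{y\text{ optimal}}e_\ell(y;x^\star)\le\eps\qquad\text{for every }\ell\text{ and every horizon }p.
\]
\end{corollary}

\begin{proof}
A configuration is repaired by reading each block from one clique that contains it. Thus Assumption~\ref{as:penalty} holds with $\theta=1$, and we may take $\Gamma$ at least as large as the constant in \eqref{eq:subst}.

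Let $y$ be optimal, and let $i<\ell<j$. Define a new functional by first substituting $s_k=s_k^\star$ for $i\le k<j$ and then applying $L_y$. It is feasible, because each clique ball constraint is a sum of two block constraints and all other constraints involve one block. The substitution fixes the cliques strictly between $i$ and $j$, and otherwise affects only cliques $i$ and $j$. Optimality of $y$ and \eqref{eq:subst} therefore give the constraint indexed by $(i,j)$ in \eqref{eq:test}, with $\hat x=x^\star$. Hence $e_\ell(y;x^\star)\le\Theta_\ell(x^\star)\le Z'_\ell$.
\end{proof}

\section{Conclusion}

For randomly perturbed problems satisfying Assumptions~\ref{as:data} and~\ref{as:penalty}, a relaxation order independent of the problem size locates the global minimizer on most cliques. This remains true when the relaxation gap grows linearly with the size. On chains, a local convex program certifies which cliques of a near-optimal point are accurate.

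Proposition~\ref{prop:kink} shows that the error of the blocks cannot in general vanish, or decay faster than a power of the order. We obtain a polynomial order only on chains and with a perturbation of polynomially large degree. Whether a perturbation of fixed degree suffices for this remains open. Our exponents are not optimized and do not account for the success of order two in practice. We have also not verified Assumption~\ref{as:penalty} for the unicycle with obstacles studied by \citet{sun}.

\appendix
\section{Related work}
\label{app:related}

\paragraph{Convergence and extraction for sparse relaxations.}
\citet{lasserre} proves asymptotic convergence under the running intersection property, and \citet{korda} give polynomial rates for the optimal value. Value estimates alone do not control the atoms uniformly over a problem class, as Example~\ref{ex:switch} shows. \citet{nie} characterize tightness, and \citet{fantuzzi} certify it through flatness of the cliques and their overlaps. The closest work is \citet{sun}, who uses the simplicial regularity of \citet{kang} to study a single block. His conclusions are exact, deterministic, and valid for arbitrary covers, but require value exactness. Ours are approximate and need a junction tree and a perturbation, but apply to inexact relaxations. The inequalities in \eqref{eq:test} extend the idea of his atomic replacement lemma to intervals whose boundary values may change.

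\paragraph{Disorder and boundary influence.}
The comparison of a bounded boundary cost with random fluctuations of size $\sigma\sqrt N$ is due to \citet{im}, and was made rigorous by \citet{aw}. \citet{dhp} give quantitative versions for spatial averages in general spin systems. We need more than a spatial average, since two trajectories can differ everywhere and have the same mean. Inequality \eqref{eq:monotone} supplies the required sign without any order on the state space. Integration by parts along an adapted direction is in the spirit of the Bismut formula; see \citet{el}. Convergence of minimizers under random forcing was established for the Burgers equation by \citet{ekms}. \citet{abl} relate near-optimality to distance from the optimizer for a particular random dynamic program. \citet{shin} prove decay of sensitivity around local solutions under regularity and second-order conditions.

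\paragraph{Other ingredients.}
The passage from the effective Positivstellensatz to approximating measures in Lemma~\ref{lem:round} follows \citet{baldi}. The expanding map in Lemma~\ref{lem:linear} is related to the measure estimate of \citet{jensen} and to the injection in the proof of the isolation lemma by \citet{tashma}. Closure under lowest common ancestors is a standard way to cut a tree; see \citet{fomin}.

\end{document}
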